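# Detecting Coordinated Byzantine Attacks up to Reordering Without Clean Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two untrusted relays observe correlated i.i.d. sequences of length $n$ over finite alphabets and forward them to a destination that has no clean reference. Cao, Wong, Lv, Gao and Yang characterized detectability for attacks whose joint conditional type factorizes, a requirement that rules out coordination. We remove this requirement when the relay-to-destination channel has full column rank. One relay may act arbitrarily. The other may use any strategy from a known set of subexponential size, or any finite-state strategy, and the two may exchange $o(n)$ bits. A common reordering of the symbols can never be detected. We prove that every substantial departure from reordering can be detected, with exponentially small error probabilities, *if and only if* the channel is non-manipulable and the joint law of the relay inputs is connected and is not a Kronecker product. The reorderings come from a list of arbitrarily small exponential rate, fixed before the data are drawn. A linear amount of communication between the relays defeats every detector.

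## I. Introduction

A relay that alters the symbols it should forward mounts a Byzantine attack. Such an attack can often be exposed by a statistical test, without a shared key. Most results of this kind assume some trusted data. Graves and Wong [2] and Cao [3] let a node test the relay against its own transmission. Anilkumar, Sangwan, Narayanan and Prabhakaran [4] determine which functions of correlated sources can be recovered robustly, using honest users or side information at the decoder. Related models are surveyed in [5].

The closest work is that of Cao *et al.* [1], where every observation passes through one of two untrusted relays. Their Theorem 1 says that attacks are detectable exactly when the channel is *non-manipulable*. It assumes that the empirical transition matrix of the pair of relays is asymptotically the product of their individual ones. Very simple attacks violate this assumption. For example, both relays may repeat every other symbol. It is also shown in [1] that a common permutation of the symbols is undetectable. This leaves open what else coordinated relays can do unnoticed.

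We answer this question for full-rank second hops and a large family of attacks. The contributions are as follows.

1. We identify a family in which one relay is arbitrary and the other is limited only by the size of its set of possible strategies. Sublinear communication between the relays is allowed, and no factorization is assumed (Proposition 1).
2. For a second hop of full column rank, we give a finite condition that is necessary and sufficient for detecting all these attacks up to reordering. The error probabilities are exponentially small. The same statistic also detects the attacks treated in [1] (Theorem 1).
3. We show that sublinear communication cannot be replaced by communication at a positive rate (Proposition 2).

The main step is a rigidity property of local maps applied to a correlated source. Marton studied isomorphisms of such sources in [6], [7]. Berg, Shayevitz, Kim and Wang [8] showed that local maps reproducing a doubly symmetric binary source are essentially a common signed permutation. Spectral and junta methods for secure non-interactive simulation appear in [9]–[11]. Our setting provides much less information about the maps. They need only succeed with probability $e^{-o(n)}$. Success means only that the joint type is correct and that a noisy version of one output has nearly full entropy.

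Section II sets up the model and Section III states the results. Section IV explains how to check the condition, Section V gives examples, and Section VI concludes. The proofs are in Appendices A–C.

## II. System Model

### A. Notation

Alphabets are finite and logarithms are natural. Capital letters such as $U_m,V_m,Y$ denote sequences of length $n$, and a function of one symbol acts on a sequence symbol by symbol. We write $\varPi$ for types and conditional types, $d$ for normalized Hamming distance, and $\mathrm{KL}$ for relative entropy. For a permutation $\pi$ of $\{1,\dots,n\}$, set $(\pi U)_i=U_{\pi(i)}$. A *kernel* is a conditional probability mass function (PMF).

### B. Channel Model

Relay $m\in\{1,2\}$ receives $U_m\in\mathcal U_m^n$. The pair $U=(U_1,U_2)$ is i.i.d. with PMF $P$. We assume that the marginals $P_1,P_2$ are positive and that $P$ is not a point mass.

Relay $m$ sends $V_m\in\mathcal U_m^n$. The destination observes the output $Y$ of a memoryless channel $W$ with input $V=(V_1,V_2)$. It knows the *observation channel* $(P,W)$. If both relays are honest, $Y$ is i.i.d. with PMF $PW$.

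The channel $W$ has *full column rank* if the PMFs $W(\cdot|v_1,v_2)$ are linearly independent. Examples are the perfect second hop used in the numerical examples of [1], and any two parallel noisy links with invertible transition matrices.

### C. Malicious Relays

An *attack* is a kernel $\Gamma(v|u)$ on blocks of length $n$.

**Definition 1 (Attack family).** Let $B$ be a kernel from $\mathcal U_2^n$ to itself, and let $\gamma\ge0$. The family $\mathfrak F(B,\gamma)$ consists of the attacks for which some kernel $A$ satisfies
$$\Gamma(v_1,v_2|u_1,u_2)\le e^{\gamma n}A(v_1|u_1)B(v_2|u_2)\quad\text{for all }u,v. \tag{1}$$

The destination knows $B$, but not $A$ or $\Gamma$. Typically $B$ is the average of all the strategies available to relay 2.

A common permutation leaves the law of $Y$ unchanged. Relays that exchange a few bits can also choose among several permutations. We therefore measure maliciousness by
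$$\Delta_{\mathcal L}=\min_{\pi\in\mathcal L}d(V,\pi U),$$
where $\mathcal L$ is a nonempty list of permutations fixed before $U$ is drawn. The list must be short, since any two sequences of the same type differ by some permutation. The list $\{\mathrm{id}\}$ corresponds to the notion of maliciousness in [1].

Finally, let
$$\kappa=\big\|\varPi_{U_1,U_2,V_1,V_2}-\varPi_{U_1,U_2}\varPi_{V_1|U_1}\varPi_{V_2|U_2}\big\|_1 .$$
The attacks treated in [1] satisfy $\kappa\to0$ in probability.

## III. Main Results

Following [1], $(P,W)$ is *non-manipulable* if the only single-letter kernels with $P(\Upsilon_1\otimes\Upsilon_2)W=PW$ are $\Upsilon_1=I$ and $\Upsilon_2=I$.

Call $P$ *connected* if its support is a connected bipartite graph on $\mathcal U_1\sqcup\mathcal U_2$. Call $P$ *prime* if no relabelling of the two alphabets turns the matrix $P$ into a Kronecker product $P'\otimes P''$ of two PMFs that each have more than one entry.

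**Definition 2 (Strong non-manipulability).** The observation channel is *strongly non-manipulable* if it is non-manipulable and $P$ is connected and prime.

**Theorem 1 (Maliciousness detectability).** *Let $W$ have full column rank. Then $(P,W)$ is strongly non-manipulable if and only if, for every sequence of kernels $B_n$, there is a decision statistic $D(Y)$ with the following properties. For every $\delta>0$ there is $\gamma>0$ such that, for all sufficiently large $n$:*

1) *For every attack in $\mathfrak F(B_n,\gamma)$ there is a list with $|\mathcal L|\le e^{\delta n}$ and*
$$\Pr\{D(Y)\le\gamma,\ \Delta_{\mathcal L}>\delta\}\le e^{-\gamma n}.$$

2) *For every attack and every list with $|\mathcal L|\le e^{\gamma n}$,*
$$\Pr\{D(Y)>\delta,\ \Delta_{\mathcal L}\le\gamma\}\le e^{-\gamma n}.$$

3) *For every attack,*
$$\Pr\{D(Y)\le\gamma,\ \kappa\le\gamma,\ d(V,U)>\delta\}\le e^{-\gamma n}.$$

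*Necessity already follows from Properties 1) and 2).*

Property 1) bounds missed detections and is the main assertion. Property 2) bounds false alarms. Property 3) recovers the detection guarantee of [1], in terms of joint probabilities and with an exponential bound.

The next result describes attacks to which Property 1) applies.

**Proposition 1.** *Each class below lies in $\mathfrak F(B_n,\gamma_n)$ for one sequence $B_n$ and some $\gamma_n\to0$. In each class, relay 1 uses an arbitrary randomized block strategy.*

a) *Relay 2 uses any kernel from a known set of size $e^{o(n)}$.*

b) *Relay 2 is any time-homogeneous stochastic transducer with at most $s_n$ states, where $s_n^2\log n=o(n)$. Its transition probabilities are unknown.*

c) *The relays first exchange $o(n)$ bits interactively, and the protocol of relay 2 belongs to a known set of size $e^{o(n)}$.*

Class a) covers all maps computed by programs whose length obeys a given $o(n)$ bound. Class b) covers i.i.d. attacks, Markov jammers and periodic attacks. In every case, relay 1 may know both the detector and the strategy of relay 2.

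**Proposition 2.** *For every observation channel and every $\gamma>0$, there are $\delta>0$, kernels $B_n$ and attacks in $\mathfrak F(B_n,\gamma)$ with the following properties. The relays exchange at most $\gamma n$ nats, $Y$ has exactly its honest law, and $\Pr\{\Delta_{\mathcal L}>\delta\}\to1$ for all lists of size at most $e^{\delta n}$.*

Thus $\gamma$ must tend to zero with $\delta$ in any bound that is uniform over $B_n$.

## IV. Checking the Strong Non-Manipulability Condition

If $W$ has full column rank, strong non-manipulability is equivalent to four finite conditions on the matrix $P$.

- **(C1)** No two rows are proportional, and no two columns are proportional.
- **(C2)** No nontrivial pair of row and column permutations preserves $P$.
- **(C3)** $P$ is connected.
- **(C4)** $P$ is prime.

Indeed, if (C1) fails, a relay can resample its symbol within a class of proportional rows or columns. If (C2) fails, the relays can relabel their symbols.

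Conversely, assume (C1) and (C2), and suppose that single-letter kernels take $(u_1,u_2)\sim P$ to $(v_1,v_2)$ without changing the output law. Full rank gives $(v_1,v_2)\sim P$. Hence equality holds in
$$I(v_1;v_2)\le I(v_1;u_2)\le I(u_1;u_2).$$
So $v_1$ determines $P(\cdot|u_1)$, and by (C1) it determines $u_1$. Thus $\Upsilon_1$ is a permutation. The same holds for $\Upsilon_2$, and both are the identity by (C2).

If one alphabet has prime cardinality, (C1) implies (C4). If both alphabets have at least two symbols, almost every $P$ satisfies all four conditions, since each failure forces one of finitely many nontrivial polynomial equations.

## V. Examples

### A. A Strongly Non-Manipulable Channel

The network of [1, Section V-A] has
$$P=\begin{bmatrix}.81p&.09p&0\\ .09p&.01&.09q\\ 0&.09q&.81q\end{bmatrix},\qquad p=.4999,\quad q=.5001 .$$
This matrix is symmetric, and its rows have distinct supports and distinct sums. Its support is connected and its alphabets have size three. So (C1)–(C4) hold.

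Let both relays send each odd-numbered symbol twice and discard the even-numbered ones. Then $\varPi_Y\to PW$, so comparing these two PMFs with a fixed tolerance, as in [1], misses the attack.

For a fixed $\pi$, however, $U_{\pi(2i-1)}\ne U_{\pi(2i)}$ for a positive fraction of the indices $i$, except with exponentially small probability. The output is therefore far from every short list of reorderings. Each relay needs four states, so Theorem 1 detects the attack over any full-rank second hop.

### B. A Channel That Is Only Non-Manipulable

Let $W=I$ and
$$P=\frac1{17}\begin{bmatrix}2&3\\5&7\end{bmatrix}\otimes\frac1{60}\begin{bmatrix}11&13\\17&19\end{bmatrix}.$$
This matrix is invertible and has distinct entries, so the channel is non-manipulable. Yet the relays can exchange the second components of adjacent symbols without changing the law of $Y$. The condition of [1] therefore does not suffice for the larger family.

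## VI. Conclusions

Over a full-rank second hop, strong non-manipulability is exactly the condition under which the attacks of Definition 1 can be detected up to reordering. The proof gives no explicit value for the exponent $\gamma$, and we do not claim that the statistic is efficiently computable. The condition is necessary for every $W$. A characterization for rank-deficient $W$ is not obtained here.

## Appendix A. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

For a), let $B_n$ be the average of the kernels in the set.

For b), let $M=|\mathcal U_2|s_n$ and $N=2Mn$. A transducer is specified by an initial law and an $M\times M$ stochastic matrix $q$, from (input, state) to (output, next state). In each row, the integers $\lceil (N-M)q\rceil$ sum to at most $N$. So there is a stochastic matrix $q'$, with entries in $N^{-1}\mathbb Z$, such that $q'\ge(1-\frac1{2n})q$ entrywise.

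Every path of length $n$ is at most twice as likely under $q$ as under $q'$. There are at most $s_n(N+1)^{M^2}=e^{o(n)}$ choices of $q'$ and an initial state. Let $B_n$ be the average of their block kernels.

For c), the probability of a transcript $\tau$ and outputs $(v_1,v_2)$ has the form $A_\tau(v_1|u_1)B_\tau(v_2|u_2)$, with substochastic factors. Increase each factor to a kernel. Let $A$ be the average over transcripts, and let $B_n$ be the average over transcripts and protocols. Then (1) holds with a factor $e^{o(n)}$. ∎

### B. Proof of Proposition 2

Let $l=\lfloor\alpha n\rfloor$, where $\alpha=\min\{1,\gamma/\log(|\mathcal U_1||\mathcal U_2|)\}$. Relay 1 draws a fresh sample from $P^l$ and sends the second component to relay 2. Both relays overwrite their first $l$ symbols with this sample, so $V\sim P^n$. Inequality (1) holds when $A$ and $B_n$ overwrite those symbols uniformly at random.

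Fix $\pi$ and condition on $U$. The overwritten symbols differ from the corresponding symbols of $\pi U$ independently, each with probability at least $1-\max P>0$. Hoeffding's inequality gives $\Pr\{d(V,\pi U)\le c\}\le e^{-cn}$ for large $n$, with $c>0$ independent of $\pi$. Take $\delta<c$ and apply a union bound. ∎

## Appendix B. Proof of Theorem 1

### A. Proof of Sufficiency

We use three standard facts.

**(F1)** (Marton [12].) Any law $Q$ on sequences of length $n$ and any product law $Q'$ have a coupling with $E\,d\le\sqrt{\mathrm{KL}(Q\|Q')/(2n)}$. We also apply this to conditional laws, using Jensen's inequality.

**(F2)** If $E\,d(S,S')\to0$, then $H(S|S')=o(n)$ by Fano's inequality. If also $\mathrm{KL}(\operatorname{law}S\|Q^n)=o(n)$ for a positive PMF $Q$, the same holds for $S'$.

**(F3)** Suppose $\mathrm{KL}(\nu\|\mu)=o(n)$. A conditional mutual information that vanishes under $\mu$ is $o(n)$ under $\nu$. A sequence that is i.i.d. $Q$ under $\mu$ has, under $\nu$, entropy $nH(Q)+o(n)$ and average marginal tending to $Q$. Both claims follow from the chain rule.

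For $0<\eta<1$, define a channel on $\mathcal U_2$ by
$$N_\eta(z|v)=\eta\,1\{z=v\}+(1-\eta)P_2(z).$$
The following lemma is proved in Appendix C.

**Lemma 1 (Rigidity).** *Assume (C1)–(C4) and fix $\eta$. For infinitely many $n$, let $\mu=P^n(u)A(v_1|u_1)B(v_2|u_2)$, with arbitrary kernels $A,B$. Let $\nu$ be laws of $(U,V)$ such that:*

- **(H1)** $\mathrm{KL}(\nu\|\mu)=o(n)$;
- **(H2)** *the average marginal of $V$ under $\nu$ tends to $P$;*
- **(H3)** $\mathrm{KL}(\nu_{V_2}N_\eta^n\|P_2^n)=o(n)$.

*Then for each $\delta>0$ and all large $n$, some permutation $\pi$ satisfies $\nu\{d(V,\pi U)\le\delta\}\ge e^{-\delta n}$.*

We now construct the statistic. By full rank there are functions $t_z$, $z\in\mathcal U_2$, with
$$\sum_yW(y|v)t_z(y)=1\{v_2=z\}-P_2(z).$$
After subtracting $P_2(z)\sum_{z'}t_{z'}$ from $t_z$, we may assume that $\sum_zt_z=0$. For small $\eta$, the formula $\Theta(z|y)=P_2(z)+\eta t_z(y)$ defines a kernel with positive entries. The channel $W$ followed by $\Theta$ is $N_\eta(z|v_2)$.

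Define
$$\Lambda(z)=\frac{(P_2^nB_nN_\eta^n)(z)}{P_2^n(z)},\qquad D(y)=\|\varPi_y-PW\|_1+\frac1n\log^+\sum_z\Theta^n(z|y)\Lambda(z).$$
The first term of $D$ is the type comparison of [1]. The second is a mixture likelihood ratio, as in universal coding. Each property remains true when $\gamma$ decreases, so we treat them separately.

#### 1) Proof of Property 1)

We use a change of measure, as in [13]. Given an attack, choose $A$ as in (1) and let $\mu=P^nAB_n$. Extend $\mu$ by drawing $Y$ from $V$ through $W$, and $Z$ from $Y$ through $\Theta$.

Start with $\mathcal L=\{\mathrm{id}\}$. As long as some $\pi$ satisfies
$$\mu\{\Delta_{\mathcal L}>\delta,\ d(V,\pi U)\le\delta\}\ge e^{-\delta n/2}, \tag{2}$$
add it to $\mathcal L$. The successive events are disjoint. So the process stops with $|\mathcal L|\le1+e^{\delta n/2}\le e^{\delta n}$ for large $n$.

Suppose that Property 1) fails for this $\delta$. Then it fails along a sequence with $n\to\infty$ and $\gamma=\gamma_n\to0$. By (1),
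$$\mu\{D\le\gamma,\ \Delta_{\mathcal L}>\delta\}\ge e^{-2\gamma n}.$$
When $D\le\gamma$, we have $E[\Lambda(Z)|U,V,Y]\le e^{\gamma n}$. By Markov's inequality, the event
$$\mathcal E=\{D\le\gamma,\ \Delta_{\mathcal L}>\delta,\ \Lambda(Z)\le2e^{\gamma n}\}$$
has $\mu(\mathcal E)\ge\frac12e^{-2\gamma n}$. Thus $\nu=\mu(\cdot|\mathcal E)$ satisfies (H1).

By (F1), under $\nu$ the sequence $Y$ is within expected distance $o(1)$ of an exact $W$-output of $V$. Since $\varPi_Y\to PW$ and $W$ has full rank, (H2) follows.

Likewise, $Z$ is within expected distance $o(1)$ of an exact $N_\eta$-output of $V_2$. Also
$$\nu_Z(z)\le 2e^{\gamma n}P_2^n(z)/\mu(\mathcal E)=e^{o(n)}P_2^n(z).$$
So (F2) gives (H3).

Apply Lemma 1 with $\delta/4$. It yields a permutation for which the left side of (2) is at least $\mu(\mathcal E)e^{-\delta n/4}$. For large $n$ this contradicts the stopping rule. ∎

#### 2) Proof of Property 2)

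Under the honest law, the sum inside the logarithm in $D$ has mean one. The inequalities of Markov and Hoeffding give $\Pr\{D>\delta/2\}\le e^{-cn}$ for some $c>0$ and large $n$. Since $\Theta$ is positive, $|D(y)-D(y')|\le C\,d(y,y')$ for a constant $C$.

Fix an attack and a permutation $\pi$. Set $Y_i^\pi=Y_i$ when $V_i=U_{\pi(i)}$. Otherwise draw $Y_i^\pi$ afresh from $W(\cdot|U_{\pi(i)})$. Then $Y^\pi$ has the honest law, and $d(Y,Y^\pi)\le d(V,\pi U)$. For $C\gamma\le\delta/2$ we obtain
$$\Pr\{D(Y)>\delta,\ d(V,\pi U)\le\gamma\}\le e^{-cn}.$$
Take also $\gamma\le c/2$ and sum over the list. ∎

#### 3) Proof of Property 3)

This is the argument of [1]. Fix $\tau>0$. Uniformly over attacks, $\|\varPi_U-P\|_1\le\tau$ and $\|\varPi_Y-\varPi_VW\|_1\le\tau$ outside an event of exponentially small probability. If also $D\le\gamma$ and $\kappa\le\gamma$, then
$$\|P(\varPi_{V_1|U_1}\otimes\varPi_{V_2|U_2})W-PW\|_1\le2\tau+2\gamma .$$
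For small $\tau$ and $\gamma$, compactness and non-manipulability force all diagonal entries of both conditional types to be at least $1-\delta/2$. Hence $d(V,U)\le\delta$. ∎

### B. Proof of Necessity

If the channel is not strongly non-manipulable, one of the following attacks is available.

1. *The channel is manipulable.* The relays apply a nontrivial solution $(\Upsilon_1,\Upsilon_2)$ independently to each symbol.
2. *$P=P'\otimes P''$.* In each block of two symbols, they exchange the $P''$-components.
3. *$P$ is disconnected.* Both relays can compute a common nonconstant bit from each symbol. In each block of three, they exchange the first two symbols exactly when the bit of the third is one.

Leftover symbols are forwarded. In each case $Y$ has its honest law. The attack lies in $\mathfrak F(B_n,0)$, where $B_n$ is the kernel of relay 2.

There is $c>0$ such that $\Pr\{V_i\ne U_j\}\ge c$ for every $j$, whenever $i$ is the first index of a block. For $j$ outside the block, this follows from independence. For $j$ inside it, this follows from the construction, because $P$ and its nontrivial factors are not point masses.

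Hence $E\,d(V,\pi U)\ge c/4$ for every $\pi$ and all large $n$. Changing the input and the private randomness of one block changes $n\,d(V,\pi U)$ by at most six. The bounded differences inequality gives
$$\Pr\{d(V,\pi U)\le c/8\}\le e^{-c'n},$$
with $c'>0$ independent of $\pi$.

Fix $\delta<\min\{c/8,c'\}$. Then $\Pr\{\Delta_{\mathcal L}>\delta\}\to1$ for all lists of size at most $e^{\delta n}$. Property 1) would give $\Pr\{D\le\gamma\}\to0$ for some $\gamma>0$. Property 2), applied to honest relays with $\gamma$ in place of $\delta$, would give $\Pr\{D>\gamma\}\to0$. The two laws of $Y$ are equal, so this is impossible. ∎

## Appendix C. Proof of Lemma 1

We show that finer and finer functions of the input symbols survive the attack. Each refinement comes from an eigenspace of a conditional expectation operator. Primality is used only in the last step.

Write $X_m=(U_m,V_m)$, with $(X_1,X_2)\sim\nu$. For random vectors in $\mathbb R^n$, use the inner product $\langle F,G\rangle=\frac1n\sum_iE[F_iG_i]$ and its norm. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else.

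Let $T:L^2(P_2)\to L^2(P_1)$ be conditional expectation under $P$, and put $K=T^*T$. By (C3), the eigenvalues of $K$ on mean-zero functions lie in $[0,1)$.

### A. Preserved Functions

A function $c$ on $\mathcal U_m$ is *preserved* if $H(c(U_m)|c(V_m))=o(n)$. In that case (H2) and (F3) give $H(c(V_m))=H(c(U_m))+o(n)$. Hence also $H(c(V_m)|c(U_m))=o(n)$.

For a symbol $u$ of the other alphabet, let $c'(u)$ be the conditional law of $c$ given $u$ under $P$. The next lemma is an approximate form of the double Markov property [14].

**Lemma 2.** *If $c$ is preserved, so is $c'$.*

*Proof.* By symmetry let $m=2$. Put $Z=c(U_2)$ and $S=c'(V_1)$, and let $h$ be the single-letter conditional entropy of $c$ given the first symbol. Preservation and (H2) give $H(Z|S)\le nh+o(n)$. By (F3), $H(Z|X_1)=nh+o(n)$. Thus $I(X_1;Z|S)=o(n)$.

Let $p_j$ be the law of $Z_j$ given $(X_1,Z_{<j})$, and let $q_j$ be its law given $(S,Z_{<j})$. The chain rule and (H1) give
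$$\sum_jE\,\mathrm{KL}(p_j\|q_j)=o(n),\qquad\sum_jE\,\mathrm{KL}\big(p_j\|c'(U_{1,j})\big)=o(n).$$
By Pinsker's inequality, $q_j$ is close to $c'(U_{1,j})$ on average. Since $c'$ has finitely many values, rounding $q_j$ recovers $c'(U_1)$ from $(S,Z)$ with $o(n)$ expected errors. Therefore
$$H(c'(U_1)|S)\le H(c'(U_1)|S,Z)+I(X_1;Z|S)=o(n).\qquad∎$$

Call functions $a$ on $\mathcal U_1$ and $b$ on $\mathcal U_2$ a *closed pair* if $b'$ is a function of $a$ and $a'$ is a function of $b$. Then $K$ preserves the space $L^2(b)$ of functions of $b$, and also its orthogonal complement.

In Lemmas 3, 4, 5 and 7, fix a closed pair of preserved functions with $b$ not injective. Let $\lambda<1$ be the largest eigenvalue of $K$ on $L^2(b)^\perp$, and let $\mathcal H\subset L^2(b)^\perp$ be its eigenspace.

We have $\lambda>0$. Otherwise the range of $T^*$ would lie in $L^2(b)$, and two columns of $P$ would be proportional. Below, $\varphi$ is any unit vector in $\mathcal H$.

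### B. Correlation Along Chains

Let $\xi^0,\xi^1,\dots$ be the single-letter Markov chain whose adjacent pairs have law $P$, with even indices in $\mathcal U_2$. Define a *reference law* for $(X^0,\dots,X^t)$, where $X^s=(U^s,V^s)$, as follows. The inputs are $n$ independent copies of the $\xi$-chain. Each $V^s$ is drawn independently from $U^s$, through $B$ for even $s$ and through $A$ for odd $s$.

A chain of fixed length is *admissible* if each adjacent pair has law $\nu$ and its divergence from the reference law is $o(n)$.

Join two admissible chains at a common endpoint. The resulting divergence is at most the sum of their divergences plus their conditional mutual information given that endpoint. So the result is admissible whenever this information is $o(n)$. In particular, the Markov chain whose adjacent pairs have law $\nu$ is admissible. We call it the *$\nu$-chain*.

**Lemma 3.** *There are constants $C,L_0$ such that, for each fixed $L\ge L_0$, each admissible chain $X^0,\dots,X^{2L}$ and each further random variable $\Xi$,*
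$$\|E[\varphi(V^0)|\Xi]\|^2\le\frac Cn\,I\big(X^0;\Xi\,\big|\,b(U^{2L})\big)+o(1), \tag{3}$$
$$I\big(X^0;X^{2L}\,\big|\,b(U^{2L})\big)\le C\lambda^{2L}n+o(n). \tag{4}$$

*Proof.* Let $K_b$ be the channel from $\xi^0$ to $b(\xi^{2L})$. Decompose the indicator of a symbol $u'$ along $L^2(b)$ and its complement. This gives
$$K^L(u'|u)=K_b(b(u')|u)\,P_2(u'|b(u'))+O(\lambda^L).$$
For large $L$, the first term is bounded below by a positive constant. Bounding relative entropy by the $\chi^2$-divergence gives $I(\xi^0;\xi^{2L}|b(\xi^{2L}))=O(\lambda^{2L})$. Now (F3) gives (4).

For (3), put $c^t=b$ for even $t$ and $c^t=a$ for odd $t$. Let $S^t=c^t(V^t)$ and $S=S^{2L}$. Preservation, closedness and (F3) give
$$H(S^t|X^0,\dots,X^{t-1})=nH\big(c^t(\xi^t)\,\big|\,c^{t-1}(\xi^{t-1})\big)+o(n).$$
The left side is at most $nH(S_J^t|V_J^0,S_J^1,\dots,S_J^{t-1})$. By (H2), the pair $(S_J^{t-1},S_J^t)$ converges in law to $(c^{t-1}(\xi^{t-1}),c^t(\xi^t))$. So in every limit law, $S_J^t$ depends on the preceding variables only through $S_J^{t-1}$. The sequence $\xi^0,c^1(\xi^1),c^2(\xi^2),\dots$ has the same property, by closedness. Hence $(V_J^0,S_J)$ converges in law to $(\xi^0,b(\xi^{2L}))$.

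Moreover,
$$H(S|V^0)\ge H(S|X^0)=nH(b(\xi^{2L})|\xi^0)+o(n).$$
Since $K_b$ is positive, the law of $S$ given $V^0$ has expected divergence $o(n)$ from $K_b^n(\cdot|V^0)$. By (F1), $S$ is within expected distance $o(1)$ of an exact $K_b$-output $\bar S$ of $V^0$.

Draw $Z$ from $V^0$ through $N_{\eta/2}$, using fresh randomness. The pair $(Z,\bar S)$ is the output of the memoryless channel
$$M(z,s|v)=N_{\eta/2}(z|v)K_b(s|v).$$
Let $Q=P_2M$. As $L$ grows, the rows of $K_b$ approach a common positive PMF. So $M(\cdot|v)\ge(1-\eta)Q$ for all $v$ when $L$ is large. Then $M$ equals $N_\eta$ followed by the kernel $(M-(1-\eta)Q)/\eta$, which takes $P_2$ to $Q$. By (H3), data processing and (F2),
$$\mathrm{KL}(\operatorname{law}(Z,S)\|Q^n)=o(n).$$

Relative entropy from a product law is superadditive. Consequently,
$$\sum_iE\,\mathrm{KL}\big(\operatorname{law}(Z_i|S,\Xi)\,\big\|\,Q(\cdot|S_i)\big)\le I(Z;\Xi|S)+o(n)\le I(X^0;\Xi|b(U^{2L}))+o(n).$$
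The last step uses data processing and the preservation of $b$.

Under $Q$, the conditional mean of $\varphi(z)$ given $s$ is zero, because $K^L\varphi\perp L^2(b)$. Also $E[\varphi(Z)|S,\Xi]=\frac\eta2E[\varphi(V^0)|S,\Xi]$. The inequalities of Pinsker and Jensen now give (3), with $C$ independent of $L$. ∎

Put $\sigma=\sqrt\lambda$. Define $F^t=\varphi(V^t)$ for even $t$, and $F^t=\sigma^{-1}(T\varphi)(V^t)$ for odd $t$. By (H2), $\|F^t\|\to1$ and $\langle F^t,F^{t+1}\rangle\to\sigma$.

**Lemma 4.** *In the $\nu$-chain, fix $t\ge1$ and suppose $I(\Xi;X^0,\dots,X^t|X^t)=o(n)$. Then*
$$\|E[F^0|X^t,\Xi]-\sigma^tF^t\|\to0 .$$

*Proof.* On functions of $X^0$, define the positive semidefinite contraction
$$\mathsf QF=E\big[E[F|X^t,\Xi]\,\big|\,X^0\big].$$
Take two copies of the chain, conditionally independent given $(X^t,\Xi)$, and join them at $X^t$. The result is admissible. Join $s$ copies of this doubled chain in Markov fashion. The new chain is admissible and has length $2ts$. For large $s$, Lemma 3 with $\Xi=X^{2ts}$ gives
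$$\langle F^0,\mathsf Q^sF^0\rangle=\langle F^0,F^{2ts}\rangle\le C\lambda^{ts}+o(1).$$
Jensen's inequality for the spectral measure gives
$$\langle F^0,\mathsf QF^0\rangle^s\le\|F^0\|^{2s-2}\langle F^0,\mathsf Q^sF^0\rangle .$$
Letting $n\to\infty$ and then $s\to\infty$ yields
$$\|E[F^0|X^t,\Xi]\|\le\sigma^t+o(1).$$

It now suffices to show $\langle F^0,F^t\rangle\to\sigma^t$, since the lemma then follows by expanding the square. This holds for $t=1$. If it holds for $t$, the lemma holds for $t$ with constant $\Xi$. The Markov property then gives
$$\langle F^0,F^{t+1}\rangle=\langle E[F^0|X^t],F^{t+1}\rangle\to\sigma^{t+1}.\qquad∎$$

### C. Reduction to Independent Inputs

For each $k\ge1$, realize $(X_2,X_1)$ as $(X^{2k},X^{2k+1})$ in the $\nu$-chain, and put $R=X^0$. From now on, $\varepsilon$ denotes any quantity with
$$\lim_{k\to\infty}\limsup_{n\to\infty}|\varepsilon|=0 .$$
Such a quantity is $o(1)$ if it does not depend on $k$. By (F3),
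$$I(R;X_1,X_2)=nI(\xi^0;\xi^{2k})+o(n)=\varepsilon n. \tag{5}$$

Under the reference law, the coordinates of $U$ are independent given $R$. Their laws converge uniformly to $P$ as $k\to\infty$. By (F1), we can fix a coupling with a sequence $\bar U=(\bar U_1,\bar U_2)$ such that:

- given $R$, the coordinates of $\bar U$ are exactly independent, with laws uniformly within $\varepsilon$ of $P$;
- for each fixed $k$, $E\,d(U,\bar U)\to0$.

**Lemma 5.** *There are constants $c_i$ and functions $\varphi_{ij}\in\mathcal H$, depending on $R$, with*
$$\frac1n\sum_iE\Big(\varphi(V_{2,i})-c_i-\sum_j\varphi_{ij}(\bar U_{2,j})\Big)^2=\varepsilon .$$

*Proof. Step 1: the output is nearly a function of $(R,\bar U)$.* Let $(t,m)$ be $(2k,2)$ or $(2k+1,1)$. Draw $\tilde X=(\tilde U,\tilde V)$ from the law of $X^t$ given $(R,\bar U_m)$, conditionally independently of everything else. Then
$$I(\tilde X;X^0,\dots,X^t|X^t)\le H(\bar U_m,\tilde U|U^t)+I(\tilde V;R,\bar U_m|\tilde U)=o(n).$$
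Here (F2) bounds the first term. The second is at most $I(V_m;R|U_m)+H(\bar U_m|U_m)$, which is $o(n)$ by (F3) and (F2).

Let $\tilde F$ be $F^t$ evaluated at $\tilde X$. The pairs $(X^0,\tilde X)$ and $(X^0,X^t)$ have the same law. Lemma 4 with $\Xi=\tilde X$ therefore gives
$$\sigma^t+o(1)=\langle F^0,\tilde F\rangle=\sigma^t\langle F^t,\tilde F\rangle+o(1).$$
Thus $\|E[F^t|R,\bar U_m]\|^2=\langle F^t,\tilde F\rangle\to1$. So $F^t$ differs from this conditional expectation by $o(1)$ in norm.

Put $g=E[\varphi(V_2)|R,\bar U_2]$. The case $m=2$ gives $\|g-\varphi(V_2)\|\to0$. The case $m=1$, together with $\langle F^{2k},F^{2k+1}\rangle\to\sigma$, gives
$$\|E[g|R,\bar U_1]\|^2\ge\lambda-o(1). \tag{6}$$

*Step 2: upper bounds.* Fix $L\ge L_0$. Run a fresh $\nu$-chain for $2L$ steps from $X_2$, ending at $X'=(U',V')$. By (F1), couple $U'$ to an exact $K^L$-output of $U_2$. Resample that output where $U_2$ and $\bar U_2$ differ. This gives $\bar U'$, an exact $K^L$-output of $\bar U_2$ given $(R,\bar U_2)$, with $E\,d(U',\bar U')\to0$.

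By (4), (5) and (F2),
$$I(X_2;R,\bar U'|b(U'))\le(C\lambda^{2L}+\varepsilon)n,\qquad I(X_2;R,b(\bar U')|b(U'))=\varepsilon n .$$
Therefore (3) gives
$$\|E[g|R,\bar U']\|^2\le C^2\lambda^{2L}+\varepsilon,\qquad\|E[g|R,b(\bar U')]\|^2=\varepsilon. \tag{7}$$

*Step 3: transfer to $P_2^n$.* Condition on $R$. For each $j$, choose a unitary $\iota_j$ from $L^2(\operatorname{law}\bar U_{2,j})$ to $L^2(P_2)$ that fixes constants and is within $\varepsilon$ of the identity. Gram–Schmidt orthogonalization provides one. Put $\hat g_i=(\bigotimes_j\iota_j)g_i$.

Each squared norm in (6) and (7) is an average of quadratic forms of a tensor product of single-coordinate operators. After conjugation by $\iota_j$, these operators are within $\varepsilon$ of $K$, $K^{2L}$ and $K^LE_bK^L$, respectively. Here $E_b$ is the projection onto $L^2(b)$.

All these operators fix constants and preserve mean-zero functions. For large $k$, their norms on mean-zero functions are at most some $\theta<1$. On a tensor product of $l$ mean-zero spaces, the perturbed and unperturbed products thus differ by at most $l\theta^{l-1}\varepsilon$. These spaces form an invariant orthogonal decomposition. So the full tensor products differ by $\varepsilon$ in operator norm, uniformly in $n$.

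*Step 4: the spectrum.* This step refines the tensorization argument for maximal correlation [15]. Let $\rho$ be the spectral measure of $\hat g_i$ for $K^{\otimes n}$, averaged over $i$ and $R$. Its mass is $1+o(1)$. By Step 3,
$$\int x\,d\rho\ge\lambda-\varepsilon,\qquad\int x^{2L}d\rho\le C^2\lambda^{2L}+\varepsilon\quad\text{for each }L\ge L_0 .$$
The eigenvalues of $K^{\otimes n}$ above $\lambda/2$ lie in a finite set independent of $n$. Since $L$ is arbitrary, the second inequality shows that the mass above $\lambda$ is $\varepsilon$. The first then shows the same for the mass below $\lambda$.

Choose an eigenbasis of $K$ that contains the constant function and is adapted to $L^2(b)\oplus L^2(b)^\perp$. A tensor with a factor in $L^2(b)^\perp$ has eigenvalue at most $\lambda$. Equality requires that factor to lie in $\mathcal H$ and all other factors to be constant.

So the $\lambda$-eigenspace is the orthogonal sum of two parts: the sums $\sum_j\varphi_j(u_j)$ with $\varphi_j\in\mathcal H$, and a subspace of $L^2(b)^{\otimes n}$. The positive semidefinite operator $(K^LE_bK^L)^{\otimes n}$ acts as $\lambda^{2L}$ on the second part. By the last bound in (7), that part has mass $\varepsilon$.

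Thus $\hat g_i$ is close to $\sum_j\varphi_{ij}(u_j)$ in average mean square. Apply $\bigotimes_j\iota_j^{-1}$. Up to constants, replacing each $\iota_j^{-1}\varphi_{ij}$ by $\varphi_{ij}$ adds independent errors of total variance at most $\varepsilon\sum_j\|\varphi_{ij}\|^2$. The lemma follows. ∎

### D. Local Structure

A *local model* for a function $c$ on $\mathcal U_m$ is a family of functions $f_1,\dots,f_n$ on $\mathcal U_m^n$, chosen as a function of $R$, such that
$$\frac1n\sum_i\Pr\{c(V_{m,i})\ne f_i(\bar U_m)\}=\varepsilon .$$
Each $f_i$ must depend on boundedly many coordinates and take values in a fixed finite set. The bound and the set are independent of $n$ and $k$.

A function $f$ *splits* if $f(u)$ and $(\beta_j(u_j))_{j\le n}$ determine each other, for some single-symbol functions $\beta_j$. Call $c$ *good* if it is preserved and has a local model in which every $f_i$ splits. An expected $\varepsilon n$ exceptional functions are harmless, because they can be replaced by constants.

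**Lemma 6.** *Let $(f_i)$ be a local model for $c$, and fix $s$. Suppose that $m=2$ or that $c$ is preserved. Then there is a set $\mathcal I$, depending on $R$, with $E(n-|\mathcal I|)=\varepsilon n$ and the following property. Under $P_m^n$, any $s$ or fewer of the $f_i$, $i\in\mathcal I$, are independent, and each has the law of $c$ under $P_m$.*

*Proof.* Given $R$, take a maximal disjoint family of index sets of size at most $s$ that violate the conclusion. Let $\mathcal I$ be the complement of their union.

Only finitely many joint laws are possible for $s$ functions of a local model. So each violating law is at total variation distance at least some $c_0>0$ from the required product law. For large $k$, the distance is at least $c_0/2$ when the input is $\bar U_m$. Replacing $f_i(\bar U_m)$ by $c(V_{m,i})$ changes the expected sum of these distances by $\varepsilon n$.

If $c$ is preserved, (5) shows that the law of $c(V_m)$ given $R$ has expected divergence $\varepsilon n$ from the product law. Superadditivity and the inequalities of Pinsker and Cauchy–Schwarz then bound the expected sum of distances by $\varepsilon n$.

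If $m=2$, apply the same argument to the $N_\eta$-output of $V_2$, using (H3). Then invert the matrix $N_\eta^{\otimes l}$ for $l\le s$, which costs a constant factor.

In both cases the expected number of violating sets in the family is $\varepsilon n$. ∎

Let $r=\dim\mathcal H$, and let $\Phi:\mathcal U_2\to\mathbb R^r$ list an orthonormal basis of $\mathcal H$.

**Lemma 7.** *The function $\Phi$ is good.*

*Proof. Step 1: rounding.* Let $\mathcal S=\Phi(\mathcal U_2)$. We need a statement of Friedgut–Kalai–Naor type [16]. For every $\tau>0$ there is $\tau'>0$ such that the following holds. Suppose that the $u_j$ are independent with laws within $\tau'$ of $P_2$. Suppose that an $\mathcal S$-valued variable is within mean square $\tau'$ of
$$c+\sum_jM_j\Phi(u_j), \tag{8}$$
where the $M_j$ are $r\times r$ matrices. Then, with probability at least $1-\tau$, it equals an $\mathcal S$-valued function of the form (8) with fewer than $|\mathcal S|$ nonzero matrices.

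To prove this, consider a sequence of counterexamples with $\tau'\to0$. Center the summands and order them by decreasing $\|M_j\|$. The constant term and $\sum_j\|M_j\|^2$ are bounded. Pass to a subsequence on which the constant and each $M_j$ converge.

Cut the sum at an index that grows slowly enough for the matrices before the cut to converge in $\ell^2$. The terms after the cut are uniformly small. By Lindeberg's theorem, along a further subsequence their sum tends to a Gaussian vector with the limiting covariance.

The limit of (8) is thus a constant, plus $\sum_jM_j^\infty\Phi(u_j)$, plus an independent Gaussian vector. Its support lies in the finite set $\mathcal S$, so the Gaussian covariance is zero. A sum of $l$ independent nonconstant vectors takes at least $l+1$ values. Hence fewer than $|\mathcal S|$ of the $M_j^\infty$ are nonzero.

The limiting function takes values in $\mathcal S$ and approximates the original variable in mean square. They therefore agree with probability tending to one, a contradiction.

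Apply this statement conditionally on $R$, using Lemma 5. We obtain a local model for $\Phi$ of the form
$$f_i(u)=c_i+\sum_jM_{ij}\Phi(u_j).$$

*Step 2: independent subspaces.* Take $\mathcal I$ from Lemma 6 with $s=r+1$. Let $E_{ij}\subset\mathcal H$ be the span of the components of $M_{ij}\Phi$. We claim that, for each $j$, the spaces $E_{ij}$, $i\in\mathcal I$, are linearly independent.

Otherwise, at some coordinate $j_0$, there is a relation $\sum_ih_{ij_0}=0$ among at most $r+1$ nonzero functions, where $h_{ij}=w_i^{\mathsf T}M_{ij}\Phi$. Write $\operatorname{osc}$ for maximum minus minimum. Oscillation is additive over independent summands. Applying this both to the $f_i$ and to the input coordinates gives
$$\sum_j\operatorname{osc}\Big(\sum_ih_{ij}\Big)=\operatorname{osc}\Big(\sum_iw_i^{\mathsf T}f_i\Big)=\sum_j\sum_i\operatorname{osc}(h_{ij}).$$
For each $j$, the left term is at most the right term. At $j_0$ the inequality is strict. This contradiction proves the claim.

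*Step 3: counting dimensions.* Step 2 gives $\sum_{i\in\mathcal I}\dim E_{ij}\le r$ for every $j$. For $i\in\mathcal I$, the vector $f_i$ has identity covariance. So the map
$$w\longmapsto(w^{\mathsf T}M_{ij}\Phi)_j\in\bigoplus_jE_{ij} \tag{9}$$
is injective, and $\sum_j\dim E_{ij}\ge r$.

Let $\mathcal I'$ be the set of $i\in\mathcal I$ for which equality holds. Double counting gives $|\mathcal I\setminus\mathcal I'|\le r(n-|\mathcal I|)$. For $i\in\mathcal I'$, the map (9) is onto. Every component of $M_{ij}\Phi(u_j)$ is then an affine function of $f_i(u)$, so $f_i$ splits.

A second count gives $\bigoplus_{i\in\mathcal I'}E_{ij}=\mathcal H$ for all but at most $r(n-|\mathcal I'|)$ indices $j$. For each such $j$, the value $\Phi(u_j)$ is determined by those $f_i(u)$, $i\in\mathcal I'$, with $E_{ij}\ne0$. Each $i$ serves at most $r$ indices $j$.

So $(R,\Phi(V_2))$ recovers $\Phi(U_2)$ with $\varepsilon n$ expected errors. Fano's inequality and (5) give $H(\Phi(U_2)|\Phi(V_2))=\varepsilon n$. The left side does not depend on $k$, so it is $o(n)$. ∎

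**Lemma 8.** *If $c$ is good, so is $c'$.*

*Proof.* Lemma 2 gives preservation. The rest of the proof is symmetric in the relays, so let $m=2$.

Take a local model in which each $f_i$ splits as $(\beta_{ij})_j$. Apply Lemma 6 with $s=2$, and make $f_i$ constant for $i\notin\mathcal I$. For fixed $j$, the nonconstant $\beta_{ij}$ are pairwise independent, so there are fewer than $|\mathcal U_2|$ of them. Each input coordinate thus affects boundedly many $f_i$.

Let $f_i'(u_1)$ be the law of $f_i(u_2)$ given $u_1$ under $P^n$. It determines, and is determined by, $(\beta_{ij}'(u_{1,j}))_j$. Hence $f_i'$ splits. It remains to show that $(f_i')$ is a local model for $c'$.

Put $\mathcal G=(R,X_1,\bar U_1)$, and let $p_i$ be the law of $c(V_{2,i})$ given $\mathcal G$. By (H1), (5) and (F2),
$$E\,\mathrm{KL}\Big(\operatorname{law}(U_2|\mathcal G)\,\Big\|\,\prod_jP(\cdot|U_{1,j})\Big)=\varepsilon n .$$
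Apply (F1), and resample where $U_1$ and $\bar U_1$ differ. We obtain $U_2^*$ with law $\prod_jP(\cdot|\bar U_{1,j})$ given $\mathcal G$, and with $E\,d(U_2^*,\bar U_2)=\varepsilon$.

Since each coordinate affects boundedly many outputs, $f_i(U_2^*)=c(V_{2,i})$ apart from $\varepsilon n$ expected errors. Therefore
$$\frac1n\sum_iE\|p_i-f_i'(\bar U_1)\|_1=\varepsilon. \tag{10}$$

Let $h$ be as in Lemma 2. Preservation, (F2), (F3) and (5) give $H(c(V_2)|\mathcal G)\ge n(h-\varepsilon)$. By (H2), $H(c(V_{2,J})|V_{1,J})\to h$. Hence $I(c(V_{2,J});\mathcal G,J|V_{1,J})=\varepsilon$. Pinsker's inequality and (H2) give
$$\frac1n\sum_iE\|p_i-c'(V_{1,i})\|_1=\varepsilon. \tag{11}$$
Both $f_i'(\bar U_1)$ and $c'(V_{1,i})$ lie in a fixed finite set of PMFs. By (10) and (11), they are equal apart from $\varepsilon n$ expected errors. ∎

### E. Completion of the Proof

Constants are good. If two functions on the same alphabet are good, so is their pair. There are therefore finest good functions $a$ on $\mathcal U_1$ and $b$ on $\mathcal U_2$. By Lemma 8 they form a closed pair. A similar closure under sufficient statistics, started from trusted side information, is described in [4].

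If $b$ were not injective, Lemma 7 would produce a good function $\Phi$ that is not a function of $b$. So $b$ is injective. By (C1), $b'$ is injective, and hence so is $a$.

Thus both $V_1$ and $V_2$ have local models, $(f_{1,i})$ and $(f_{2,i})$, whose members split. Also $H(U|V)=o(n)$. With (5), this gives $H(V|R)\ge n(H(P)-\varepsilon)$. By (H2), $I(V_J;J,R)=\varepsilon$. So the law of $V_i$ given $R$ is within $\varepsilon$ of $P$ on average.

Only finitely many laws are possible for $(f_{1,i},f_{2,i})$ under $P^n$. This law must therefore equal $P$ exactly, for all but $\varepsilon n$ indices in expectation.

Fix such an $i$, and let $f_{m,i}$ split as $(\beta_{m,ij})_j$. Up to relabelling,
$$P=\bigotimes_j\operatorname{law}\big(\beta_{1,ij}(u_{1,j}),\,\beta_{2,ij}(u_{2,j})\big).$$
By (C4), exactly one factor is nontrivial. Call its index $\pi(i)$. Each $f_{m,i}$ is then a map from the symbol $u_{m,\pi(i)}$ onto $\mathcal U_m$, and so is a permutation of that alphabet. The two permutations preserve $P$. By (C2), both are the identity.

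Lemma 6 with $s=2$ shows that $\pi$ is injective after removing a further $\varepsilon n$ indices in expectation. Extend it to a permutation $\pi_R$. Then
$$E\,d(V,\pi_RU)=\varepsilon,\qquad E\,\mathrm{KL}\big(\operatorname{law}(U,V|R)\,\|\,\nu\big)=I(R;U,V)=\varepsilon n .$$

Given $\delta$, take $k$ large and then $n$ large. By Markov's inequality, for some value of $R$ the conditional mean distance is at most $\delta/2$ and the divergence is at most $\delta n/4$. Let $\pi$ be the permutation for this value.

The event $\mathcal A=\{d(V,\pi U)\le\delta\}$ has conditional probability at least $1/2$. Data processing gives
$$\tfrac12\log\frac1{\nu(\mathcal A)}-\log2\le\frac{\delta n}4 .$$
Hence $\nu(\mathcal A)\ge\frac14e^{-\delta n/2}\ge e^{-\delta n}$ for large $n$. ∎

## References

[1] R. Cao, T. F. Wong, T. Lv, H. Gao and S. Yang, "Detecting Byzantine attacks without clean reference," *IEEE Trans. Inf. Forensics Security*, 2016; arXiv:1607.05332.

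[2] E. Graves and T. F. Wong, "Detectability of symbol manipulation by an amplify-and-forward relay," arXiv:1205.2681.

[3] R. Cao, "Detecting Byzantine attacks for Gaussian two-way relay system," arXiv:1612.01707.

[4] H. K. P. Anilkumar, N. Sangwan, V. Narayanan and V. M. Prabhakaran, "Byzantine distributed function computation," arXiv:2503.01522.

[5] M. Cai, C. Deppe and N. Sangwan, "Communication with adversarial users: Byzantine models in multi-user information theory," arXiv:2611.01678.

[6] K. Marton, "The structure of isomorphisms of discrete memoryless correlated sources," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 56, 1981.

[7] K. Marton, "The problem of isomorphy for general discrete memoryless stationary correlated sources," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 63, pp. 51–58, 1983.

[8] T. Berg, O. Shayevitz, Y.-H. Kim and L. Wang, "Distributed source simulation with no communication," arXiv:1906.06970.

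[9] P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. M. Prabhakaran and M. A. Rehan, "Secure non-interactive reduction and spectral analysis of correlations," *EUROCRYPT*, 2022.

[10] H. Amini Khorasgani, H. K. Maji and H. H. Nguyen, "Secure non-interactive simulation: Feasibility and rate," *EUROCRYPT*, 2022.

[11] K. Bhushan, A. K. Misra, V. Narayanan and M. Prabhakaran, "Secure non-interactive reducibility is decidable," *TCC*, 2022.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[13] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[15] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

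[16] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.
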